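# Sharp $\mathcal H_\infty$ Bounds and Network Optimization for Edge Consensus with Arbitrary Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $\mathcal H_\infty$-norm of edge consensus for time-scaled single integrators on a connected, undirected, weighted graph with $n$ nodes and $m$ edges. Farhat, Abou Jaoude and Hudoba de Badyn identified this norm with the static gain for one special pair of noise covariances. For arbitrary covariances, we prove that the norm exceeds the static gain by a factor of at most
$$\min\{K(\eta),\,K(\kappa),\,\sqrt{18mn}\},\qquad K(\theta)=\tfrac12(\theta+\theta^{-1}).$$
Here $\eta^2$ is the ratio of the extreme edge weights, and $\kappa\ge1$ measures the departure from the special covariances. The function $K$ is optimal, and the minimum is optimal up to an absolute constant. For fixed covariances, and polytopic constraints on the squared weights and the time scales that enforce $\eta\le\theta$, a semidefinite program minimizes the norm to within the factor $K(\theta)$. No polynomial-time algorithm guarantees a smaller constant unless P = NP.

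## 1. INTRODUCTION

Consensus protocols coordinate vehicle formations, sensor networks and other multi-agent systems through relative measurements [2]. Their sensitivity to disturbances is conveniently studied in the edge coordinates of Zelazo and Mesbahi [3], who computed the $\mathcal H_2$- and $\mathcal H_\infty$-norms for unit weights and identical agents. The $\mathcal H_2$ analysis was extended to edge weights and node time scales in [4, 5].

The corresponding $\mathcal H_\infty$ analysis is due to Farhat, Abou Jaoude and Hudoba de Badyn [1]. They assume that the process noise variance at each node is proportional to its time scale, and that the measurement noise variance on each edge is proportional to its weight. Under this assumption, their Theorem 1 equates the norm with the static gain. Their Theorem 3 encloses it between two bounds with ratio $\eta=\sqrt{w_{\max}/w_{\min}}$, which are then used for design. Their treatment of general covariances rests on [1, Lemma 3], whose proof is omitted and which asserts that the gain always peaks at zero frequency. We show that this lemma is false in general, although the two theorems remain true.

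A peak at zero frequency is known for state-space symmetric systems [6] and positive systems [7], and has been used for networks with collocated inputs and outputs [8, 9]. Edge consensus with general covariances belongs to neither class. This raises two questions: how wrong can the static formula be, and how well can the true norm be optimized?

Two ideas from weighted least squares enter our answers. One is the Kantorovich inequality [10], which bounds the loss from using incorrect weights [11]. The other is the weight-independent bound on scaled projections of Stewart and Todd [12, 13], studied for networks in [14]. These cover the zero-frequency case of Theorem 1(a) below. Finiteness of such a bound for complex weights in a sector was shown in [15]. For consensus dynamics, we obtain a polynomial bound of the correct order at all frequencies.

We prove the following.

1. For arbitrary covariances, the static formula is correct within the factor $\min\{K(\eta),K(\kappa),\sqrt{18mn}\}$ (Theorem 1). The case $\kappa=1$ contains [1, Theorem 1].
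2. The bounds of [1, Theorem 3] can be replaced by bounds that are never worse, hold for all covariances, and have ratio at most $\min\{K(\eta),\sqrt{18mn}\}$ instead of $\eta$ (Corollary 1).
3. The constant $K$ and the order $\sqrt{mn}$ are optimal, even for diagonal covariances (Theorem 2). We also characterize the networks on which the static formula is exact for all covariances (Proposition 1).
4. For fixed covariances and polytopic design constraints with $\eta\le\theta$, a semidefinite program attains the factor $K(\theta)$, and any smaller constant is NP-hard to attain (Theorems 3 and 4).

Notation and two elementary lemmas are collected in §2, and §3 describes the model. The results are proved in §4. A small formation example follows in §5, and §6 concludes.

## 2. NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm of a vector and the largest singular value of a matrix. The symbols $M^*$, $M^\dagger$ and $\mathcal N(M)$ denote the conjugate transpose, pseudoinverse and null space of $M$. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_i$, and $j=\sqrt{-1}$. For a stable transfer matrix, $\|\Sigma\|_\infty=\sup_{\omega}\|\Sigma(j\omega)\|$. All our systems are real, so the supremum may be taken over $\omega>0$.

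Graphs are simple, undirected and connected, with $n\ge2$ nodes and $m$ edges. The incidence matrix for an arbitrary orientation is $D\in\mathbb R^{n\times m}$. The positive edge weights and time scales form the matrices $W=\mathbf{diag}(w)$ and $E=\mathbf{diag}(\epsilon)$. We put
$$L=DWD^T,\qquad \epsilon_s=\mathbf 1^T\epsilon,\qquad \pi=\epsilon/\epsilon_s,\qquad \eta=\sqrt{w_{\max}/w_{\min}}.$$
Every proper principal submatrix of $L$ is positive definite.

The first lemma is Thomson's principle [16].

**Lemma 1.** *Let $X\succ0$ be diagonal, and let $b\in\mathbb C^n$ satisfy $\mathbf 1^Tb=0$. Then*
$$b^*(DXD^T)^\dagger b=\min\{f^*X^{-1}f:\ Df=b\}.$$

*Proof.* The vector $f_0=XD^T(DXD^T)^\dagger b$ is feasible and has the stated cost. It is a minimizer because $X^{-1}f_0$ is orthogonal to $\mathcal N(D)$. ∎

The second lemma is a form of the Kantorovich inequality [10].

**Lemma 2.** *Let $\alpha I\preceq H\preceq\beta I$ with $\alpha>0$, and put $K=K(\sqrt{\beta/\alpha})$ and $t_*=\alpha\beta/(\alpha+\beta)$. Then*
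$$4t_*(H-t_*I)\succeq K^{-2}H^2. \tag{1}$$
*If complex vectors $y,f$ satisfy $y^*Hy=\operatorname{Re}y^*f$, then*
$$\|y\|^2\le f^*\big(4t(H-tI)\big)^{-1}f\qquad(0<t<\alpha), \tag{2}$$
*and in particular $\|y\|\le K\|H^{-1}f\|$.*

*Proof.* The left side of (1) equals $K^{-2}((\alpha+\beta)H-\alpha\beta I)$, so (1) follows from $(H-\alpha I)(\beta I-H)\succeq0$.

For $X\succ0$ and any $g$, we have $f^*X^{-1}f\ge2\operatorname{Re}g^*f-g^*Xg$. With $X=4t(H-tI)$ and $g=y/(2t)$, the right side equals $\|y\|^2$. This proves (2). The last claim follows from (1) and (2) with $t=t_*$. ∎

## 3. EDGE CONSENSUS

We consider the model of [1],
$$E\dot x=-Lx+\Omega\hat w-D\Gamma\hat v,\qquad z=D^Tx, \tag{3}$$
with process disturbance $\hat w$ and measurement disturbance $\hat v$. The matrices $\Omega\in\mathbb R^{n\times n}$ and $\Gamma\in\mathbb R^{m\times m}$ are arbitrary. Following [1], we call them covariance matrices. The gains depend on them only through $\Omega\Omega^T$ and $\Gamma\Gamma^T$.

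The system $\Sigma_\tau$ of [1] realizes (3) on the edges of a spanning tree. Its output is $D^Tx$ for every tree, so we denote the transfer matrix simply by $\Sigma$.

The special choice in [1] is $\Omega=\sigma_wE^{1/2}$, $\Gamma=\sigma_vW^{1/2}$. Let $\kappa$ be the least number in $[1,\infty)$ for which some $\sigma_w,\sigma_v\ge0$ satisfy
$$\sigma_w^2E\preceq\Omega\Omega^T\preceq\kappa^2\sigma_w^2E,\qquad \sigma_v^2W\preceq\Gamma\Gamma^T\preceq\kappa^2\sigma_v^2W. \tag{4}$$
If there is no such number, set $\kappa=K(\kappa)=\infty$. The special choice has $\kappa=1$.

Put $G(s)=(sE+L)^{-1}$. Simultaneous diagonalization of $E$ and $L$ gives $V\in\mathbb R^{n\times(n-1)}$ and a diagonal $\Lambda\succ0$ with $V^TEV=I$, $V^T\pi=0$ and $LV=EV\Lambda$. Hence
$$G(s)=V(sI+\Lambda)^{-1}V^T+\frac{\mathbf 1\mathbf 1^T}{s\epsilon_s}.$$
Define
$$B=\begin{bmatrix}(I-\pi\mathbf 1^T)\Omega&-D\Gamma\end{bmatrix},\qquad \Theta(s)=\Lambda(sI+\Lambda)^{-1}.$$
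Then $\mathbf 1^TB=0$. Since $D^TG(s)\pi=0$, we have
$$\Sigma(s)=D^TG(s)B=D^TV\,\Theta(s)\Lambda^{-1}V^TB,\qquad \Sigma(0)=D^TL^\dagger B. \tag{5}$$
For the special covariances, $\Sigma(0)\Sigma(0)^T$ is the matrix $Z$ of [1, Theorem 1].

We also use two matrices on the edge space. With $N=W^{1/2}D^TE^{-1}DW^{1/2}$, let
$$\begin{aligned}F(s)&=W^{1/2}D^TG(s)DW^{1/2}=N(sI+N)^{-1},\\ T(s)&=D^TG(s)DW=W^{-1/2}F(s)W^{1/2}.\end{aligned} \tag{6}$$
Because $N\succeq0$, we have $\|F(j\omega)\|\le1$, and the limit $F(0)$ is the orthogonal projection onto the range of $W^{1/2}D^T$. On a tree, $F(0)=T(0)=I$. If $\Omega=0$ and $\Gamma=W$, then $\Sigma=[\,0\ \ {-T}\,]$.

At a given frequency, very slow agents behave like grounded nodes of a resistor network.

**Lemma 3.** *Fix the graph and $W$. Take a sequence of time scales and frequencies $\omega>0$ along which $\omega\epsilon_i\to\xi_i\in[0,\infty]$ for every $i$. Suppose that $\mathcal S=\{i:\xi_i=\infty\}$ is nonempty. Then the rows and columns of $G(j\omega)$ indexed by $\mathcal S$ tend to zero. The remaining block tends to the inverse of the corresponding principal submatrix of $L+j\,\mathbf{diag}(\xi)$.*

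*Proof.* That submatrix has positive definite Hermitian part, so it is invertible. The Schur complement of $j\omega E+L$ on $\mathcal S$ is therefore a bounded matrix plus a diagonal matrix whose entries diverge. Its inverse tends to zero, and block inversion gives the claim. ∎

We say that the nodes of $\mathcal S$ are *grounded*. When $\xi_i=0$ for all $i\notin\mathcal S$, denote the limits of $G,F,T$ by $G_{\mathcal S},F_{\mathcal S},T_{\mathcal S}$. Let $D_{\mathcal S}$ be $D$ without the rows in $\mathcal S$. By (6), $I-F_{\mathcal S}$ is the orthogonal projection onto $W^{-1/2}\mathcal N(D_{\mathcal S})$. On a consistently oriented path, this gives
$$F_{\mathcal S}=I-\sum_\chi\frac{W^{-1/2}\chi\chi^TW^{-1/2}}{\chi^TW^{-1}\chi}, \tag{7}$$
where $\chi$ ranges over the indicator vectors of the subpaths between consecutive grounded nodes.

## 4. MAIN RESULTS

We first bound the norm of a given network, and then turn to the choice of its parameters.

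### 4.1. $\mathcal H_\infty$ Performance

For a diagonal matrix $X\succ0$, define
$$\varphi(X)=\lambda_{\max}\big(B^T(DXD^T)^\dagger B\big)^{1/2}.$$
By Lemma 1, $\varphi$ is nonincreasing in $X$. Also, $\varphi(cX)=\varphi(X)/\sqrt c$ for $c>0$.

The weight-independent bound rests on the next lemma. At zero frequency, it would follow from the maximum principle. At other frequencies, we must control the cancellation in a complex admittance.

**Lemma 4.** *For all $W$, $E$ and $\omega>0$, every edge $l'$ and every node $k$,*
$$\sum_{l\text{ incident to }k}|T(j\omega)_{l'l}|\le6. \tag{8}$$
*Consequently, $\|T(j\omega)\|\le\sqrt{18mn}$.*

*Proof.* Put $s=j\omega$. Let $g\in\mathbb C^m$ be supported on the edges at $k$, with $|g_l|\le1$, and let $x=G(s)DWg$. We show that $|x_i|\le3$ for all $i$.

A prime on $E$, $L$ or a node vector denotes deletion of the index $k$. Let $c\in\mathbb R^{n-1}$ list the weights of the edges at $k$, with $c_i=0$ for non-neighbors. Then $L'\mathbf 1=c$. There is a vector $\gamma$ with $|\gamma_i|\le1$ such that
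$$(DWg)'=\mathbf{diag}(c)\gamma,\qquad (DWg)_k=-c^T\gamma.$$
Set $A=sE'+L'$, $h=A^{-1}c$ and $Y=s\epsilon_k+\sum_ic_i(1-h_i)$. Eliminating $x'$ from $(sE+L)x=DWg$ and using $A=A^T$ gives
$$x'=A^{-1}\mathbf{diag}(c)\gamma+x_kh,\qquad Yx_k=-\sum_ic_i\gamma_i(1-h_i). \tag{9}$$

The matrix $P(t)=e^{-tE'^{-1}L'}E'^{-1}$ is entrywise nonnegative, because $-E'^{-1}L'$ has nonnegative off-diagonal entries. It satisfies
$$\int_0^\infty e^{-st}P(t)\,dt=A^{-1},\qquad \int_0^\infty P(t)c\,dt=L'^{-1}c=\mathbf 1.$$
Thus all entries of $h$ and of $A^{-1}\mathbf{diag}(c)\gamma$ have modulus at most 1. By (9), it suffices to show that $|x_k|\le2$.

The same identities give
$$1-h_i=\int_0^\infty(1-e^{-st})(P(t)c)_i\,dt.$$
By the spectral theorem for $E'^{-1/2}L'E'^{-1/2}$, we can write $c^TP(t)c=\sum_r\nu_r\lambda_re^{-\lambda_rt}$ with $\nu_r\ge0$ and $\lambda_r>0$. Put
$$\psi_r=\int_0^\infty(1-e^{-st})\lambda_re^{-\lambda_rt}\,dt=\frac{s}{s+\lambda_r}.$$
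We have $|1-e^{-st}|^2=2\operatorname{Re}(1-e^{-st})$ and $\operatorname{Re}\psi_r=|\psi_r|^2$. The Cauchy–Schwarz inequality for the probability densities $\lambda_re^{-\lambda_rt}$ therefore yields
$$\sum_ic_i|1-h_i|\le\sum_r\nu_r\int_0^\infty|1-e^{-st}|\lambda_re^{-\lambda_rt}\,dt\le\sqrt2\sum_r\nu_r|\psi_r|.$$

On the other hand, $Y=s\epsilon_k+\sum_r\nu_r\psi_r$ is a sum of numbers in the closed first quadrant. Hence
$$\sqrt2\,|Y|\ge\operatorname{Re}Y+\operatorname{Im}Y\ge\omega\epsilon_k+\sum_r\nu_r|\psi_r|>0.$$
The last two displays and (9) give $|x_k|\le2$.

Every entry of $T(s)g=D^Tx$ thus has modulus at most 6. Choosing the phases of $g$ to match row $l'$ proves (8). Each edge has two endpoints, so each row of $T(s)$ has squared norm at most $36n/2$. The squared Frobenius norm of $T(s)$ is then at most $18mn$. ∎

**Theorem 1.** *For every connected graph, all positive weights and time scales, and all $\Omega,\Gamma$, the system (3) satisfies the following.*

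*(a)* $\ \varphi(W^2)\le\|\Sigma(0)\|\le\|\Sigma\|_\infty\le\min\{K(\eta),\sqrt{18mn}\}\,\varphi(W^2)$.

*(b)* $\ \|\Sigma\|_\infty\le\varphi\big(4t(W-tI)\big)$ *for every* $t\in(0,w_{\min})$.

*(c)* $\ \|\Sigma\|_\infty\le K(\kappa)\|\Sigma(0)\|$ *if* $\kappa<\infty$.

*In particular,*
$$\|D^TL^\dagger B\|\le\|\Sigma\|_\infty\le\min\{K(\eta),K(\kappa),\sqrt{18mn}\}\,\|D^TL^\dagger B\|. \tag{10}$$

*Proof.* Let $d$ be a unit input vector. The vector $f=W\Sigma(0)d$ satisfies $Df=Bd$. By Lemma 1,
$$(Bd)^*(DW^2D^T)^\dagger Bd\le f^*W^{-2}f=\|\Sigma(0)d\|^2.$$
This gives $\varphi(W^2)\le\|\Sigma(0)\|$, and $\|\Sigma(0)\|\le\|\Sigma\|_\infty$ by definition.

Now let $\omega>0$, $x=G(j\omega)Bd$ and $y=D^Tx=\Sigma(j\omega)d$. For every $f$ with $Df=Bd$, we have $x^*(j\omega E+L)x=y^*f$. Taking real parts gives
$$y^*Wy=\operatorname{Re}y^*f.$$
Apply (2) with $H=W$ and minimize over $f$ by Lemma 1. This proves (b). Taking $t=t_*$ and using (1) then gives $\|\Sigma\|_\infty\le K(\eta)\varphi(W^2)$.

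For the same vectors, $y=T(j\omega)W^{-1}f$. Lemma 4 gives $\|y\|\le\sqrt{18mn}\,\|W^{-1}f\|$, and minimizing over $f$ completes (a).

For (c), take $\sigma_w,\sigma_v$ as in (4). If both vanish, then $\Sigma=0$. Otherwise $\Phi=\sigma_w^2I+\sigma_v^2\Lambda$ is diagonal and positive definite. Since $V^TB=V^T[\,\Omega\ \ {-D\Gamma}\,]$, (4) shows that
$$H=\Phi^{-1/2}V^TBB^TV\Phi^{-1/2}\quad\text{satisfies}\quad I\preceq H\preceq\kappa^2I.$$
Given $g\in\mathbb C^m$, write $\Theta=\Theta(j\omega)$ and put
$$u=\Phi^{1/2}\Lambda^{-1}V^TDg,\qquad y=H^{1/2}\Theta u,\qquad f=H^{-1/2}u.$$
By (5), $\|y\|=\|\Sigma(j\omega)^Tg\|$ and $\|Hf\|=\|\Sigma(0)^Tg\|$. The diagonal entries of $\Theta$ satisfy $|\Theta_{ii}|^2=\operatorname{Re}\Theta_{ii}$, so
$$y^*H^{-1}y=\|\Theta u\|^2=\operatorname{Re}(\Theta u)^*u=\operatorname{Re}y^*f.$$
Lemma 2, applied to $H^{-1}$, gives $\|y\|\le K(\kappa)\|Hf\|$. This proves (c). ∎

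Since $K(1)=1$, (10) is an equality when $\kappa=1$, which recovers [1, Theorem 1]. It is also an equality for equal weights, whatever the time scales and covariances. Near either case the error is of second order, because $K(\theta)=1+(\theta-1)^2/(2\theta)$.

The bounds of [1, Theorem 3] are expressed through the system $\Pi=W^{1/2}\Sigma$. They are the outer terms in the following chain.

**Corollary 1.** *Let $U$ be the smaller of $\sqrt{18mn}\,\varphi(W^2)$ and $\inf_{0<t<w_{\min}}\varphi(4t(W-tI))$. For all $\Omega,\Gamma$,*
$$\frac{\|\Pi\|_\infty}{\sqrt{w_{\max}}}\le\varphi(W^2)\le\|\Sigma\|_\infty\le U\le\frac{\|\Pi\|_\infty}{\sqrt{w_{\min}}},$$
*and $U\le\min\{K(\eta),\sqrt{18mn}\}\,\varphi(W^2)$.*

*Proof.* From $B=DW\Sigma(0)$ we get $\Pi(s)=F(s)\Pi(0)$. Hence $\|\Pi\|_\infty=\|\Pi(0)\|=\varphi(W)$. The first inequality now follows from $W^2\preceq w_{\max}W$. The last follows by taking $t=w_{\min}/2$, for which $4t(W-tI)\succeq w_{\min}W$. The remaining claims follow from Theorem 1 and (1). ∎

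We next show that (10) cannot be improved beyond an absolute constant, and that $K$ cannot be improved at all. Since $\varphi(W^2)\le\|\Sigma(0)\|$, the same conclusions hold for the upper bound in Theorem 1(a).

**Theorem 2.** *Let $\theta\ge1$.*

*(a) The supremum of $\|\Sigma\|_\infty/\|\Sigma(0)\|$ over all systems (3) with $B\ne0$, $\eta\le\theta$ and $\kappa\le\theta$ equals $K(\theta)$. It is approached on paths.*

*(b) Let $n\ge4$ and $n-1\le m\le n(n-1)/2$. There is a system with at most $n$ nodes, at most $m$ edges, $\eta=\kappa=\theta$ and $\|\Sigma(0)\|=1$, such that*
$$\|\Sigma\|_\infty\ge\tfrac1{32}\min\{\theta,\sqrt{mn}\}.$$

*In both parts, one can take $\Omega=0$ and $\Gamma$ diagonal.*

*Proof.* We take $\Omega=0$ throughout. Then $B$, $\Sigma(0)$ and $\kappa$ do not depend on $E$, so Lemma 3 lets us ground any nonempty set of nodes in the limit.

(a) The upper bound is (10). For the lower bound, continuity of $K$ lets us assume that $\theta^2=p/q$ with positive integers $p,q$. Take a path with $p$ edges of weight $\theta^2$ followed by $q$ edges of weight 1, and let $\Gamma=W$. Then $\eta=\kappa=\theta$ and $\|\Sigma(0)\|=1$. Ground the two end nodes. By (7),
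$$T_{\mathcal S}=I-\frac{W^{-1}\mathbf 1\mathbf 1^T}{2q}.$$
Let $g$ equal $1$ on the first $p$ edges and $-1$ on the others. Then
$$g^TW^{-1}\mathbf 1=0,\qquad \mathbf 1^Tg=q(\theta^2-1),\qquad \|W^{-1}\mathbf 1\|^2=\|g\|^2/\theta^2.$$
It follows that
$$\|T_{\mathcal S}\,g\|^2=\Big(1+\frac{(\theta^2-1)^2}{4\theta^2}\Big)\|g\|^2=K(\theta)^2\|g\|^2. \tag{11}$$

(b) Let $p,a,b$ be positive integers with $pab\le\theta^2$, to be chosen below. Start with a path on the nodes $0,\dots,p$, and join node $p$ to a set $\mathcal A$ of $a$ new nodes. Give all these edges weight $\theta^2$. Then join every node of $\mathcal A$ to every node of a set $\mathcal B$ of $b$ further nodes, using edges of weight 1.

Let $\Gamma$ be diagonal, with $\Gamma_{ll}=w_l$ on the path and $\Gamma_{ll}=\sqrt{w_l}$ elsewhere. Then $\eta=\kappa=\theta$.

Each path edge is a bridge, so its coordinate vector lies in the range of $W^{1/2}D^T$. Thus $F(0)$ is block diagonal, with the identity on the path and an orthogonal projection on the other edges. The nonzero part of $\Sigma(0)$ is $-W^{-1/2}F(0)W^{-1/2}\Gamma$. Since $W\succeq I$, we obtain $\|\Sigma(0)\|=1$.

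Now ground $\{0\}\cup\mathcal B$. Orient the path consistently and let $\hat v$ be its indicator vector, so that $\|\hat v\|=\sqrt p$ and $D\Gamma\hat v=\pm\theta^2(e_p-e_0)$. In the limit, a current $\theta^2$ enters a resistor network at node $p$. It reaches ground through two parallel branches, with resistances
$$R_1=\frac p{\theta^2},\qquad R_2=\frac1{a\theta^2}+\frac1{ab}.$$
The second branch carries the current $p/(R_1+R_2)$, which the $ab$ edges between $\mathcal A$ and $\mathcal B$ share equally. The output on each of these edges has modulus
$$\frac{p}{ab(R_1+R_2)}=\frac{p}{1+b/\theta^2+pab/\theta^2}\ge\frac p3.$$
The limiting gain is therefore at least $\sqrt{pab}/3$.

It remains to choose $p,a,b$. Put $k=\lfloor(n-1)/3\rfloor\ge n/6$ and $b_0=\min\{k,\lfloor m/k\rfloor-2\}$. Since $m\ge3k$, we have $b_0\ge1$ and $b_0\ge\min\{k,m/(4k)\}$. Together with $n^2\ge2m$, this gives $k^2b_0\ge mn/108$. Any choice with $p,a\le k$ and $b\le b_0$ uses at most $3k+1\le n$ nodes and at most $2k+kb_0\le m$ edges.

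Move from $(1,1,1)$ to $(k,k,b_0)$ by raising one coordinate by 1 at a time. The product at most doubles at each step. The last triple with $pab\le\theta^2$ therefore satisfies
$$pab\ge\min\{\theta^2/2,\ mn/108\}.$$
Since $3\sqrt{108}<32$, time scales sufficiently far along the limiting sequence give the claim. ∎

The static formula also fails outside these extremal families. The following criterion is exact.

**Proposition 1.** *Fix the graph, $W$ and $E$. Then $\|\Sigma\|_\infty=\|\Sigma(0)\|$ holds for all $\Omega,\Gamma$ if and only if $DD^TE^{-1}L$ is symmetric. On a tree, this happens if and only if all weights are equal.*

*Proof.* Let $H=V^TDD^TV\succ0$. The matrix $DD^TE^{-1}L$ annihilates $\mathbf 1$ on both sides, and $V^TDD^TE^{-1}LV=H\Lambda$. It is thus symmetric exactly when $H$ commutes with $\Lambda$. By (5),
$$\|\Sigma(s)\|=\|H^{1/2}\Theta(s)\Lambda^{-1}V^TB\|.$$
If $H$ and $\Lambda$ commute, then $H^{1/2}$ commutes with the contraction $\Theta(j\omega)$, and the gain peaks at zero.

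Otherwise, $A=H^{1/2}\Lambda^{-1}H^{-1/2}$ is not symmetric. Since $V^TD$ has full row rank, we can take $\Omega=0$ and choose $\Gamma$ with $V^TD\Gamma=[\,\Lambda H^{-1/2}\ \ 0\,]$. Then $\|\Sigma(j\omega)\|=\|(I+j\omega A)^{-1}\|$, and
$$(I+j\omega A)^*(I+j\omega A)=I+j\omega(A-A^T)+\omega^2A^TA.$$
The Hermitian matrix $j(A-A^T)$ is nonzero and has trace zero, so it has a negative eigenvalue. Hence $\|\Sigma(j\omega)\|>1=\|\Sigma(0)\|$ for small $\omega>0$.

On a tree, $D$ has full column rank, so the criterion is the symmetry of $D^TE^{-1}DW$. This says that adjacent edges have equal weights. ∎

### 4.2. Optimal Time Scales and Edge Weights

Fix the graph and the matrices $\Omega,\Gamma$. Unlike in [1], the disturbances do not change with the design. Multiplying all time scales by a constant then only rescales frequency, so the norm depends on $\epsilon$ only through $\pi$.

Let $\mathcal W\subset\mathbb R^m$ and $\mathcal T=\{\epsilon:C\epsilon\le c\}$ be nonempty bounded polytopes whose points have positive coordinates. A design is *admissible* if $(w_l^2)_l\in\mathcal W$ and $\epsilon\in\mathcal T$. This covers interval bounds, a budget on $\|w\|$, and a bound on $\eta$. Suppose that $\eta\le\theta$ for all admissible designs, and let OPT be the infimum of $\|\Sigma\|_\infty$ over them.

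The matrix $B=B(\pi)$ is affine in $\pi$. After the Charnes–Cooper substitution $\pi=\lambda\epsilon$ [17], the minimization of $\varphi(W^2)^2$ becomes a semidefinite program:
$$\begin{aligned}\underset{\zeta,\,y,\,\pi,\,\lambda}{\text{minimize}}\quad&\zeta\\ \text{subject to}\quad&\begin{bmatrix}D\,\mathbf{diag}(y)D^T&B(\pi)\\B(\pi)^T&\zeta I\end{bmatrix}\succeq0,\\ &y\in\mathcal W,\quad C\pi\le\lambda c,\quad \mathbf 1^T\pi=1,\quad\lambda\ge0.\end{aligned} \tag{P}$$

**Theorem 3.** *Let $(\zeta,y,\pi,\lambda)$ be optimal for (P). Then $w_l=\sqrt{y_l}$ and $\epsilon=\pi/\lambda$ form an admissible design, and its transfer matrix satisfies*
$$\sqrt\zeta\le\mathrm{OPT}\le\|\Sigma\|_\infty\le\min\{K(\theta),\sqrt{18mn}\}\sqrt\zeta.$$

*Proof.* If $\lambda=0$, then $\pi$ is a nonzero recession direction of the bounded set $\mathcal T$, which is impossible. So $\lambda>0$, and the linear constraints describe exactly the admissible designs.

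The columns of $B(\pi)$ lie in $\mathbf 1^\perp$, which is the range of $D\,\mathbf{diag}(y)D^T$. By the Schur complement formula, the matrix inequality is equivalent to $\varphi(W^2)^2\le\zeta$. Thus $\sqrt\zeta$ is the least admissible value of $\varphi(W^2)$, and Theorem 1(a) gives the result. ∎

To show that no efficient method does better, we build a path whose norm is near $K(\theta)$ when two designated agents are both slow, and near 1 when one is slow and the other fast.

Let $\theta^2=p/q>1$ with positive integers $p,q$. A *leg* with parameters $r$ and $\mu$ is a path that starts at a node $0$ and has three segments:

- $r$ edges of weight 1, ending at a node $a$;
- $p$ edges of weight $\theta^2$, ending at a node $o$;
- $q$ edges of weight 1, ending at a node $b$.

Set $\epsilon_o=1$, and give the interior nodes of the segments the time scale $\mu^2$. Node $0$ is grounded exactly. That is, we put $1/\epsilon_0=0$ in $N$, or equivalently delete its row from $D$. Lemma 3 and (7) remain valid, with $0\in\mathcal S$. Let $T_{\rm leg}$ be the resulting matrix $T$ of (6).

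**Lemma 5.** *For every $\delta>0$, there are an integer $r\ge1$ and a rational $\mu\in(0,1)$ such that the following hold.*

*(a) If $\epsilon_a,\epsilon_b\ge1/\mu$, then $\|T_{\rm leg}\|_\infty\ge K(\theta)-\delta$.*

*(b) If one of $\epsilon_a,\epsilon_b$ equals $\mu$ and the other is at least $1/\mu$, then $\|T_{\rm leg}\|_\infty\le1+\delta$.*

*Proof.* Fix $r>4p/\delta^2$. We show that each claim holds for all sufficiently small $\mu$, by ruling out a sequence of counterexamples with $\mu\to0$.

For (a), take $\omega=\sqrt\mu$. Then $T_{\rm leg}(j\omega)\to T_{\{0,a,b\}}$. By (7) and (11), the block of this limit on the subpath from $a$ to $b$ has norm at least $K(\theta)$.

For (b), suppose that $\|T_{\rm leg}(j\omega)\|>1+\delta$ along the sequence, where $\omega>0$ may vary. Pass to a subsequence on which the same node is the slow one and all limits $\xi_i$ of Lemma 3 exist. Let $\bar F$ be the limit of $F(j\omega)$, and partition it according to the two weight values. We claim that both off-diagonal blocks have norm at most $2\sqrt{q/r}$.

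If $a,o,b$ are all grounded, the three segments decouple and these blocks vanish. Otherwise $\omega\mu$ stays bounded, so $\xi_i=0$ at every interior node. The time scales of $a,o,b$ are separated by diverging factors. Hence $\mathcal S$ belongs to one of the chains
$$\begin{gathered}\{0\}\subset\{0,a\}\subset\{0,a,o\}\subset\{0,a,o,b\},\\ \{0\}\subset\{0,b\}\subset\{0,b,o\}\subset\{0,a,o,b\}.\end{gathered}$$
Moreover, only the next node $i$ in that chain can have $0<\xi_i<\infty$. The Sherman–Morrison formula gives
$$\bar F=\tau F_{\mathcal S}+(1-\tau)F_{\mathcal S\cup\{i\}},\qquad \tau=\frac1{1+j\xi_i(G_{\mathcal S})_{ii}}.$$
Here $|\tau|\le1$ and $|1-\tau|\le1$, because $(G_{\mathcal S})_{ii}$ is real.

For each set in either chain, at most one subpath in (7) contains both weight values, and such a subpath contains the whole first segment. The unit vector in the direction $W^{-1/2}\chi$ then has squared norm at most $(p/\theta^2)/r=q/r$ on the edges of weight $\theta^2$. So the off-diagonal blocks of $F_{\mathcal S}$ and $F_{\mathcal S\cup\{i\}}$ have norm at most $\sqrt{q/r}$. This proves the claim.

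The diagonal blocks of $\bar F$ are contractions. Conjugation by $W^{1/2}$ preserves them and multiplies the off-diagonal blocks by $\theta^{\pm1}$. Therefore
$$\|W^{-1/2}\bar FW^{1/2}\|\le1+2\theta\sqrt{q/r}=1+2\sqrt{p/r}<1+\delta,$$
which is a contradiction. ∎

**Theorem 4.** *Fix $\theta>1$ and $1\le\rho<K(\theta)$. Unless P = NP, no polynomial-time algorithm returns an admissible design with $\|\Sigma\|_\infty\le\rho\,\mathrm{OPT}$ for every rational instance with $\eta\le\theta$. This holds even on trees with fixed weights, $\Omega=0$ and $\Gamma=W$, when $\mathcal T$ is given by interval bounds and lower bounds on two sums of time scales.*

*Proof.* After decreasing $\theta$ slightly, we may assume that $\theta^2$ is rational. Choose a rational $\delta>0$ with $\rho(1+2\delta)<K(\theta)-2\delta$. Take $r,\mu$ from Lemma 5 and put $\ell=r+p+q$. These constants do not depend on the instance.

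We reduce from the NP-complete problem PARTITION [18]. Given positive integers $n_1,\dots,n_k$ with even sum $2S$, it asks whether some subset has sum $S$. Join $k$ legs at their node $0$, and put $M=2k/\mu$. Impose
$$\mu\le\epsilon_{a_i},\epsilon_{b_i}\le Mn_i,\qquad \sum_i\epsilon_{a_i}\ge MS,\qquad \sum_i\epsilon_{b_i}\ge MS. \tag{12}$$
Fix the other time scales on the legs as above, and give the common node the finite time scale $\epsilon_0=2\theta^2k\ell^2MS/\delta$. The instance is feasible and has polynomial size.

We first compare the tree with its separate legs. We have $N=N_0+uu^T/\epsilon_0$, where $N_0$ is the direct sum of the matrices of the grounded legs and $\|u\|^2=k$. The incidence matrix of a grounded leg has an inverse with entries in $\{0,\pm1\}$, and hence with norm at most $\ell$. Also $W\succeq I$, and all time scales other than $\epsilon_0$ are at most $2MS$. Thus $\|N_0^{-1}\|\le2MS\ell^2$.

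For $s=j\omega$, the matrix
$$N(sI+N)^{-1}-N_0(sI+N_0)^{-1}=s(sI+N)^{-1}(N-N_0)(sI+N_0)^{-1}$$
has norm at most $k\|N_0^{-1}\|/\epsilon_0\le\delta/\theta^2$. Conjugation by $W^{1/2}$ costs a factor of at most $\theta$. Every admissible design therefore satisfies
$$\Big|\,\|\Sigma\|_\infty-\max_i\|T_{{\rm leg},i}\|_\infty\Big|\le\delta. \tag{13}$$

Suppose that a subset $\mathcal I$ has sum $S$. Set $(\epsilon_{a_i},\epsilon_{b_i})=(Mn_i,\mu)$ for $i\in\mathcal I$, and $(\mu,Mn_i)$ otherwise. This design is admissible, so Lemma 5(b) and (13) give $\mathrm{OPT}\le1+2\delta$. The supposed algorithm then returns a design with $\|\Sigma\|_\infty<K(\theta)-2\delta$. By Lemma 5(a) and (13), that design has $\min\{\epsilon_{a_i},\epsilon_{b_i}\}<1/\mu$ for every $i$.

Let $\mathcal J=\{i:\epsilon_{a_i}\ge1/\mu\}$. The two sum constraints in (12) give
$$MS\le M\sum_{i\in\mathcal J}n_i+\frac k\mu,\qquad MS\le M\sum_{i\notin\mathcal J}n_i+\frac k\mu.$$
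Since $k/\mu=M/2$, both integer sums are at least $S$, and so both equal $S$. Running the algorithm and testing whether $\mathcal J$ has sum $S$ thus decides PARTITION. ∎

**Remark 1.** Theorems 2 and 4 concern general covariances. They make no claim of optimality for the restricted model of [1], in which $\Omega$ and $\Gamma$ are tied to $E^{1/2}$ and $W^{1/2}$.

## 5. FORMATION CONTROL EXAMPLE

Consider three vehicles in a line, with $E=I$ and $W=\mathbf{diag}(1,4)$. Suppose that each relative position is corrupted before the controller multiplies it by the edge weight. Then $\Gamma=W$. With $\Omega=0$, we have $\eta=\kappa=2$ and $\varphi(W^2)=\|\Sigma(0)\|=1$.

The outer bounds in Corollary 1, which have the form used in [1], give the interval $[1,2]$ for $\|\Sigma\|_\infty$. Theorem 1 gives $[1,5/4]$.

Direct computation from (6) yields
$$T(s)=\frac1{s^2+10s+12}\begin{bmatrix}2s+12&-4s\\-s&8s+12\end{bmatrix}.$$
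At $s=j/2$, the second column has squared norm $2624/2609>1$. Hence $\|\Sigma\|_\infty>\|\Sigma(0)\|$, which contradicts [1, Lemma 3]. By continuity, the strict inequality persists for small positive definite $\Omega$.

If the two outer vehicles are made much slower than the middle one, (7) gives the limit
$$T_{\mathcal S}=\frac15\begin{bmatrix}1&-4\\-1&4\end{bmatrix}.$$
Its norm is $\sqrt{34}/5\approx1.17$, while the static gain remains 1.

## 6. CONCLUSION

For edge consensus with arbitrary covariances, the static gain determines the $\mathcal H_\infty$-norm within the factor $\min\{K(\eta),K(\kappa),\sqrt{18mn}\}$. The constant $K$ is exact, and the joint dependence on the parameters is correct up to an absolute constant. For fixed covariances and polytopic constraints with $\eta\le\theta$, the same constant $K(\theta)$ is the approximation threshold of the design problem, assuming P ≠ NP. Open questions include the best constant in front of $\sqrt{mn}$, the worst-case factor on a prescribed graph, and the complexity of design under interval bounds alone.
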